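# Continuity of the Stationary Solution Map of the Extended Trust Region Subproblem Is ∀ℝ-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how hard it is to decide whether the stationary solution map of the extended trust region subproblem is continuous at given rational data. When all data may be perturbed and the number of linear constraints is part of the input, this question is hard for the universal theory of the reals. Hardness persists for a quadratic form on the intersection of an ellipsoid with the nonnegative orthant, when all stationary solutions but one are nondegenerate and continuity under linear perturbations is guaranteed. Recognizing the interior points of the set of Q-matrices is also ∀ℝ-hard, even among symmetric Q-matrices. Finally, we construct problems in dimension $n$, of polynomial encoding length, at which the map is continuous although a perturbation of size $2^{-2^{\Omega(n)}}$ removes every stationary solution from the interior of the ellipsoid.

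**Key words:** *extended trust region subproblem, stationary solution, lower semicontinuity, Q-matrix, theory of the reals*

**Mathematics Subject Classification:** *90C20, 90C31, 90C33, 68Q17*

---

## 1 Introduction

The *extended trust region subproblem (ETRS)* with data $\omega=(Q,c,D,\alpha,A,b)$ is

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in\mathbb R^n,\ \ x^TDx\le\alpha,\ \ Ax+b\le0. \qquad (ET(\omega))$$

Here $Q$ is symmetric, $D$ is positive definite, $\alpha>0$, and $A$ has $m$ rows. Let $S(\omega)$ be its set of stationary solutions.

Continuity of $S$ was studied by Lee, Tam and Yen for linearly constrained quadratic programs [8] and for the ball [9]; see also Wang and Hu [16]. Nghi and Tam [14] considered ETRS. They showed that Slater's condition makes $S$ upper semicontinuous. For lower semicontinuity they gave separate necessary conditions and sufficient conditions. This leaves the question of a verifiable condition that is both necessary and sufficient.

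Near a vertex with linearly independent active constraints, the question concerns a linear complementarity problem. A matrix for which that problem is solvable for every constant vector is called a *Q-matrix*. Three lines of earlier work are relevant.

(i) Degree theory gives sufficient conditions for a solution to survive perturbations [2, 5].

(ii) Geometric and homological characterizations of Q-matrices appear in [4, 7, 13]. Kelly and Watson [7] found that an arbitrarily small change of the matrix can destroy the Q-property, even if no principal minor vanishes.

(iii) With the matrix fixed, the Q-property is the surjectivity of a piecewise linear map. Such questions belong to the polynomial hierarchy. Surjectivity of ReLU networks with one hidden layer was recently shown to be $\Pi_2^p$-complete [17].

We show that the phenomenon of Kelly and Watson can encode arbitrary systems of polynomial equations over the reals. Consequently, deciding continuity of $S$ is ∀ℝ-hard (Theorem 6.2). The instances have $m=n$, $A=-I$, a single degenerate stationary solution, and a map $S$ that is continuous with respect to $(c,b)$. A general criterion for continuity that could be checked in the polynomial hierarchy would therefore place the existential theory of the reals in that hierarchy. We also obtain stable problems with a doubly exponentially small margin of stability (Theorem 6.4). To our knowledge, neither result was known, even for linear complementarity problems with nonsymmetric matrices.

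The proof has two ideas. First, the perturbation of $c$ positions finitely many points, and the perturbation of $Q$ supplies hyperplanes. The stationary solutions disappear when the hyperplanes separate the points in a prescribed way. Second, a bordering construction turns solvability near one constant vector into solvability for all constant vectors, and it preserves symmetry. Encoding arithmetic by the position of points goes back to Mnëv [11]. We also borrow repeated squaring (see [15]) and the confinement of variables to a tiny range (see [10]).

Section 2 fixes notation. Section 3 expresses polynomial inequalities as separation conditions. Sections 4 and 5 carry out the two steps above. Section 6 contains the results on $S$.

## 2 Preliminaries

We write $\|x\|$ for the maximum norm and $\|x\|_1$ for the sum norm. The largest absolute entry of a matrix $M$ is $|M|$. The all-ones vector is $\mathbf 1$, and the unit vectors are $e_i$.

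A feasible point $x$ is a *stationary solution* of $(ET(\omega))$ if there are $\lambda\ge0$ and $\mu\ge0$ with

$$(Q+\lambda D)x+A^T\mu+c=0,\qquad \lambda(x^TDx-\alpha)=0,\qquad \mu^T(Ax+b)=0 .$$

A point $\bar x\in S(\bar\omega)$ *persists* if each neighborhood of $\bar x$ meets $S(\omega)$ for all $\omega$ near $\bar\omega$. Lower semicontinuity of $S$ at $\bar\omega$ means that $S(\bar\omega)$ is nonempty and all its points persist. Under Slater's condition, $S$ is upper semicontinuous [14, Theorem 5.1], so continuity and lower semicontinuity coincide.

A stationary solution is *nondegenerate* if the active constraints have positive multipliers and the system formed by the stationarity equation and the active constraints has a nonsingular Jacobian. Such a solution persists, by the implicit function theorem.

**Remark 2.1.** We use no other result of [14]. In particular, the bound $2^m$ on the cardinality of $S(\bar\omega)$ in [14, Theorem 5.4] needs correction: the problem $\min\{-x^2/2: x^2\le1,\ x\le2\}$ has $m=1$ and three stationary solutions, all nondegenerate.

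For a square matrix $M$, put

$$\mathrm{SOL}(M,q)=\{x\ge0:\ y:=Mx+q\ge0,\ x^Ty=0\}.$$

The letter $y$ always denotes this vector. The matrix $M$ is a *Q-matrix* if $\mathrm{SOL}(M,q)\ne\emptyset$ for all $q$, and an *$R_0$-matrix* if $\mathrm{SOL}(M,0)=\{0\}$. Every matrix with positive entries is a Q-matrix [12]. We call $M$ *$R$-bounded* if $\|x\|_1\le R\|q\|$ for all $q$ and all $x\in\mathrm{SOL}(M,q)$.

**Lemma 2.2.**

(i) *If $M$ is $R$-bounded and $|E|\le1/(2R)$, then $M+E$ is $2R$-bounded.*

(ii) *An integer $R_0$-matrix $M$ of order $n$ is $n^2H$-bounded, where $H=n!\,|M|^n$.*

*Proof.* (i) A point of $\mathrm{SOL}(M+E,q)$ lies in $\mathrm{SOL}(M,q+Ex)$, and $\|Ex\|\le|E|\,\|x\|_1$.

(ii) Prescribe, for each $i$, which of $x_i,y_i$ vanishes. The corresponding solutions form a polyhedron with trivial recession cone. By Cramer's rule, the coordinates of its vertices are at most $nH\|q\|$. □

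The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP. The class ∀ℝ consists of their complements. We use two published facts.

**(F1)** [1] It is ∃ℝ-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[\frac12,2]^k$. This problem is called ETR-INV.

**(F2)** (A special case of the main theorem of [6].) There is an absolute constant $c_0$ with the following property. If a polynomial of degree at most $4$ in $k\ge2$ variables, with integer coefficients bounded by $H$, is positive on $[\frac12,2]^k$, then its minimum there is at least $(2H)^{-2^{c_0k}}$.

The following constants are fixed throughout:

$$\eta=0.004,\quad \theta=10^{-3},\quad g=10^{-4},\quad \delta=10^{-5},\quad \varepsilon=10^{-8},\quad \rho=10^{-10}.$$

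## 3 Polynomial Inequalities as Separation Conditions

A *system* $\Sigma$ is a finite nonempty family of inequalities in variables $q_i$, each of one of two types:

- **(L)** $\sum_{i\in T}a_iq_i<0$, where $2\le|T|\le5$ and $a\neq0$;
- **(P)** $q_jq_l<q_iq_k$, with four distinct variables.

We require that no variable occur in two inequalities of type (P). We also require that no set $T$ contain two variables of the same inequality of type (P). A *strict solution* is a positive vector satisfying all the inequalities. A *weak solution* is a positive vector satisfying them with $\le$ in place of $<$.

Call a list of inequalities in variables $\xi_i$ *short* if each of them has one of two forms. The first is $\ell(\xi)<0$, with $\ell$ affine, nonconstant, and involving at most four variables. The second is $\ell(\xi_i,\xi_j,\xi_k)\pm\xi_i\xi_j<0$, with $\ell$ affine and $i=j$ allowed.

**Lemma 3.1.** *A short list can be converted into a system $\Sigma$ with proportionally many variables and inequalities, such that:*

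(i) *a weak solution of $\Sigma$ yields a solution of the list with $\le$ in place of $<$;*

(ii) *a solution of the list with $\|\xi\|\le3\rho$ yields a strict solution of $\Sigma$ with $\|q-\mathbf 1\|\le10\rho$.*

*Proof.* Introduce a variable $q_0$ and substitute $\xi_i=q_i/q_0-1$. For each occurrence of a product $\xi_i\xi_j$, introduce a new variable $q_w$ and replace the product by $\xi_w-\xi_i-\xi_j$. Add the inequality $q_iq_j<q_wq_0$ if the product has a plus sign, and the reverse inequality otherwise. After multiplication by $q_0$, the original inequalities are of type (L).

Next, replace each added inequality $q_jq_l<q_iq_k$ by

$$q_j<q_{j'},\quad q_l<q_{l'},\quad q_{i'}<q_i,\quad q_{k'}<q_k,\quad q_{j'}q_{l'}<q_{i'}q_{k'},$$

with four new variables. The result is a system, and (i) follows by chaining the inequalities. For (ii), take $q_0=1$, take $q_w$ close to $q_iq_j$ on the required side, and take each primed variable close to its original. □

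**Lemma 3.2.** *From an instance of ETR-INV one can compute in polynomial time a system $\Sigma$, with coefficients in a fixed finite set of rationals, such that:*

(i) *if the instance is solvable, $\Sigma$ has a strict solution with $\|q-\mathbf 1\|\le10\rho$;*

(ii) *otherwise $\Sigma$ has no weak solution.*

*Proof.* Suppose that the instance has $k\ge2$ variables and no repeated equations. Introduce variables $\xi_1,\dots,\xi_k$ and $\vartheta_0,\dots,\vartheta_L$, subject to

$$\vartheta_t>0,\qquad \vartheta_0<\rho,\qquad \vartheta_{t+1}<\vartheta_t^2,\qquad \rho/2-\vartheta_L<\xi_i<2\rho+\vartheta_L .$$

Replace the three kinds of equations by

$$\pm(\xi_i-\rho)<\vartheta_L,\qquad \pm(\xi_i+\xi_j-\xi_l)<\vartheta_L,\qquad \pm(\xi_i\xi_j-\rho^2)<\vartheta_L .$$

This is a short list. Apply Lemma 3.1 to it.

A solution $x$ of the instance gives the solution $\xi=\rho x$, $\vartheta_0=\rho/2$, $\vartheta_{t+1}=\vartheta_t^2/2$ of the list. This proves (i).

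If the list is satisfied weakly, then $\vartheta_L\le\rho^{2^L}$. The projection of $\xi/\rho$ onto $[\frac12,2]^k$ then satisfies every equation with error at most $6\rho^{2^L-2}$. Let $L$ be a sufficiently large constant multiple of $k$. Applying (F2) to the sum of the squared errors shows that the instance is solvable. □

We now attach a point configuration to each inequality $\gamma$ of a system $\Sigma$. We construct:

- a set $V$ that contains the variables of $\Sigma$;
- a symmetric matrix $G$ on $V$, with zero diagonal and $|G|\le g$;
- for each $\gamma$, a set $V_\gamma\subset V$ with $|V_\gamma|\le9$, together with signs $\sigma_\gamma(U)=\pm1$ on certain subsets $U\subset V_\gamma$, which we call *tested*.

Entries of $G$ not specified below are zero.

*Type (P).* Put $V_\gamma=\{i,j,k,l\}$ and $G_{ij}=G_{kl}=g$. The sets $\emptyset,\{i,j\},\{k,l\}$ have sign $+1$. The sets $\{j,k\},\{i,l\},\{i\}$ have sign $-1$.

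*Type (L).* Choose $o\in T$ with $|a_o|$ maximal. For $i\in T\setminus\{o\}$, put $h_i=e_i-(a_i/a_o)e_o$ and add to $V$ a new index $i^*$, whose row in $G$ is $gh_i^T$. Let $V_\gamma$ consist of $T$ and these new indices. The sets $T$ and $\{i^*\}$ have sign $+1$. The sets $\emptyset$ and $T\cup\{i^*\}$ have sign $-1$. The set $\{o\}$ has sign $-\operatorname{sign}a_o$.

By the two requirements on a system, the restriction of $G$ to $V_\gamma$ contains only the entries prescribed for $\gamma$. Note that both signs occur for every $\gamma$.

For $q\in\mathbb R^V$ and $U\subset V_\gamma$, let $P(U,q)\in\mathbb R^{V_\gamma}$ equal $(I-G_{UU})^{-1}q_U$ on $U$ and zero elsewhere.

**Lemma 3.3.** *Let $\|q-\mathbf 1\|\le\delta$ and $\gamma\in\Sigma$.*

(i) *If $q$ satisfies $\gamma$ strictly, there is an affine function $\Phi$ on $\mathbb R^{V_\gamma}$ with $\sigma_\gamma(U)\Phi(P(U,q))>0$ for all tested $U$.*

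(ii) *If a nonzero affine function $\Phi$ satisfies $\sigma_\gamma(U)\Phi(P(U,q))\ge0$ for all tested $U$, then $q$ satisfies $\gamma$ weakly.*

*Proof.* There are $|V_\gamma|+2$ tested sets. We show that their points affinely span $\mathbb R^{V_\gamma}$ and satisfy a relation

$$\sum_U\lambda_UP(U)=0,\qquad \sum_U\lambda_U=0,$$

with the following signs. We have $\sigma_\gamma(U)\lambda_U>0$ for all tested sets but one. For the exceptional set, $\sigma_\gamma(U)\lambda_U$ has the sign of the left side of $\gamma$ minus its right side.

This suffices. The relation is unique up to scaling, so the possible vectors of values of $\Phi$ are exactly the vectors orthogonal to $\lambda$. If $\gamma$ holds strictly, the numbers $\sigma_\gamma(U)\lambda_U$ have both signs, and (i) follows. If $\gamma$ fails even weakly, these numbers are all positive. A function as in (ii) then vanishes at all the points, and hence identically.

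*Type (L).* We have $P(\emptyset)=0$, $P(\{o\})=q_oe_o$ and $P(\{i^*\})=q_{i^*}e_{i^*}$. Moreover,

$$P(T)=\sum_{i\ne o}q_ih_i+\nu e_o,\qquad P(T\cup\{i^*\})-P(T)=s_i(e_{i^*}+gh_i),$$

where

$$\nu=\frac{a^Tq}{a_o},\qquad s_i=\frac{q_{i^*}+g\,h_i^Tq}{1-g^2h_i^Th_i}>0 .$$

So the points span, and

$$P(T)-\sum_{i\neq o}\frac{q_i}{g}\left(\frac{P(T\cup\{i^*\})-P(T)}{s_i}-\frac{P(\{i^*\})}{q_{i^*}}\right)-\frac{\nu}{q_o}P(\{o\})=0 .$$

The coefficient of $P(\emptyset)$ is $\lambda_\emptyset=-1-\sum_i q_i/(gq_{i^*})+\nu/q_o$. It is negative because $|\nu|\le6$. All signs are as claimed, with $\{o\}$ the exceptional set.

*Type (P).* Put $f_i=q_ie_i$ and $w_i=(1+gq_j/q_i)/(1-g^2)>1$. Define $f_j,f_k,f_l$ and $w_j,w_k,w_l$ in the same way, with the pairs $\{i,j\}$ and $\{k,l\}$. Then

$$P(\{i,j\})=w_if_i+w_jf_j,\qquad P(\{k,l\})=w_kf_k+w_lf_l,$$

$$P(\{j,k\})=f_j+f_k,\qquad P(\{i,l\})=f_i+f_l,\qquad P(\{i\})=f_i .$$

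Together with $P(\emptyset)=0$ these points span, and

$$w_kP(\{i,j\})+w_jP(\{k,l\})-w_jw_kP(\{j,k\})-w_jw_lP(\{i,l\})-(w_iw_k-w_jw_l)P(\{i\})=0 .$$

Here $\lambda_\emptyset=w_j(w_k-1)+w_k(w_i-1)>0$. With $t=q_j/q_i$ and $t'=q_l/q_k$,

$$(1-g^2)^2(w_iw_k-w_jw_l)=\Big(1-\frac1{tt'}\Big)\big(g(t+t')+g^2(tt'+1)\big).$$

This has the sign of $q_jq_l-q_iq_k$, as required. □

## 4 Solvability near One Constant Vector

We build a complementarity problem whose solutions lie near the points $P(U,q)$.

The *main indices* are the elements of $V$ and two indices $z_\gamma,\bar z_\gamma$ for each $\gamma\in\Sigma$. Put $u_\gamma=x_{z_\gamma}+x_{\bar z_\gamma}$. The quantities $x_i$ $(i\in V)$ and $u_\gamma$ are called *atoms*. Let $o_\gamma$ be the sum of all atoms other than $u_\gamma$ and the $x_i$ with $i\in V_\gamma$.

The *guards* are the following affine functions of the main coordinates, for $\gamma\in\Sigma$ and $U\subset V_\gamma$:

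$$\ell^1=12-\sum_{i\in V}x_i-\sum_\gamma u_\gamma,\qquad \ell^2=\sum_\gamma u_\gamma-\tfrac12,\qquad \ell^3_\gamma=1-u_\gamma+\tfrac1{10}\big(\tfrac12-o_\gamma\big),$$

$$\ell^4_{\gamma,U}=2\Big(1-u_\gamma+\sum_{i\in U}(1-x_i)+\sum_{i\in V_\gamma\setminus U}x_i\Big)+h_{\gamma,U},$$

where

$$h_{\gamma,U}=\begin{cases}x_{z_\gamma}-\frac14&\text{if }\sigma_\gamma(U)=+1,\\ x_{\bar z_\gamma}-\frac14&\text{if }\sigma_\gamma(U)=-1,\\ -\frac12&\text{if }U\text{ is not tested.}\end{cases}$$

Give each guard $\ell_\kappa$ its own index $\kappa$, and add one last index $v$. Define the matrix $C$ and the vector $p$ by writing $y=Cx+p$ as

$$\begin{aligned}
y_i&=1-x_i+\sum_{j\in V}G_{ij}x_j+\sum_\kappa(\partial_i\ell_\kappa)\,x_\kappa &&(i\in V),\\
y_z&=1-u_\gamma+\sum_\kappa(\partial_z\ell_\kappa)\,x_\kappa &&(z\in\{z_\gamma,\bar z_\gamma\}),\\
y_\kappa&=\ell_\kappa-x_\kappa-x_v,\\
y_v&=\theta-\sum_\kappa x_\kappa-x_v .
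\end{aligned}\tag{4.1}$$

The matrix $C$ is symmetric with diagonal entries $-1$. Also $|C|\le2$ and $\|p\|\le30$. The rows of $v$ and of the guard $\ell^1$ show that $C$ is $2$-bounded.

Say that a vector with nonnegative main coordinates has *type* $(\gamma,U)$ if $u_\gamma$ and the $x_i$ with $i\in U$ are within $\eta$ of $1$, and all other atoms vanish. Such a vector has at most ten nonzero atoms. Substitution in the guards gives

$$|\ell^4_{\gamma,U}-h_{\gamma,U}|\le0.08,\qquad \ell_\kappa\ge0.04\ \text{ for every other guard.}\tag{4.2}$$

**Proposition 4.1.**

(i) *Suppose that $C^k\to C$, $\|p^k-p\|\le\delta$ and $\mathrm{SOL}(C^k,p^k)=\emptyset$ for all $k$. The matrices $C^k$ need not be symmetric. Then $\Sigma$ has a weak solution.*

(ii) *$\mathrm{SOL}(C,p')\neq\emptyset$ whenever $\|p'-p\|\le\delta$.*

(iii) *Suppose that $\Sigma$ has a strict solution within $10\rho$ of $\mathbf 1$. Then there are symmetric matrices $C'$ arbitrarily close to $C$, and vectors $p'$ with $\|p'-p\|\le10\rho$, such that $\mathrm{SOL}(C',p')=\emptyset$.*

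*Proof.* (i) We may assume that $p^k$ converges. Let $q$ be the restriction of its limit to $V$. Fix $\gamma$, write $z=z_\gamma$ and $\bar z=\bar z_\gamma$, and let $y=C^kx+p^k$ with $k$ large.

For a tested set $U$, consider the vectors $x$ supported on $U\cup\{z,\bar z\}$ with $y_i=0$ for $i\in U$. They form a plane with coordinates $(x_z,x_{\bar z})$. On this plane,

$$x_{V_\gamma}=P(U,q)+o(1),\qquad y_z=p^k_z-u_\gamma+o(1),\qquad y_{\bar z}=p^k_{\bar z}-u_\gamma+o(1).$$

Each $o(1)$ is an affine function whose coefficients tend to zero. Let $x^k(U)$ be the point of the plane at which $x_z=x_{\bar z}$ and $y_z+y_{\bar z}=0$. We claim that

$$\sigma_\gamma(U)\,(y_z-y_{\bar z})>0\quad\text{at }x^k(U).\tag{4.3}$$

By symmetry, take $\sigma_\gamma(U)=+1$. If (4.3) fails, then $y_z\le0\le y_{\bar z}$ at $x^k(U)$. Decrease $x_z$ and $x_{\bar z}$ equally until $y_z=0$. This keeps $y_{\bar z}\ge0$. Then move along the line $y_z=0$, decreasing $x_{\bar z}$, until $y_{\bar z}=0$ or $x_{\bar z}=0$.

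The final point satisfies the complementarity conditions on $U\cup\{z,\bar z\}$. It has type $(\gamma,U)$, and $x_z\ge\frac12-\delta$. By (4.2), $y_\kappa>0$ for all guards. By (4.1), $y_v$ and the remaining main coordinates of $y$ are positive. So this point lies in $\mathrm{SOL}(C^k,p^k)$, a contradiction. This proves (4.3).

All the points $x^k(U)$ belong to the affine space of vectors supported on $V_\gamma\cup\{z,\bar z\}$ with $x_z=x_{\bar z}$ and $y_z+y_{\bar z}=0$. This space does not depend on $U$, and it is parametrized by $x_{V_\gamma}$. On it, $y_z-y_{\bar z}$ is therefore an affine function $\Phi_k(x_{V_\gamma})$. By (4.3), $\Phi_k\neq0$.

Normalize the coefficients of $\Phi_k$ and pass to a convergent subsequence. The limit is a nonzero function as in Lemma 3.3(ii). Hence $q$ satisfies $\gamma$ weakly. Since $\gamma$ was arbitrary, (i) follows.

(ii) Otherwise, repeat the argument with $C^k=C$ and $p^k=p'$. Then $\Phi_k$ is the constant $p'_z-p'_{\bar z}$. This contradicts (4.3), because both signs occur.

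(iii) Extend the strict solution to $q\in\mathbb R^V$ by ones. Lemma 3.3(i) gives functions $\Phi_\gamma(x)=\phi_\gamma+f_\gamma^Tx_{V_\gamma}$. For $\tau\ge0$, obtain $C^\tau$ from $C$ by adding $\tau f_\gamma$ to the row and the column $z_\gamma$, for every $\gamma$. Obtain $p^\tau$ from $p$ by replacing $p_V$ with $q$ and adding $\tau\phi_\gamma$ to each coordinate $z_\gamma$. For small $\tau$ we have $\|p^\tau-p\|\le10\rho$. We show that $\mathrm{SOL}(C^\tau,p^\tau)$ is empty for small $\tau>0$.

Suppose that $x^\tau$ is a solution along a sequence $\tau\downarrow0$. By Lemma 2.2(i), we may assume that $x^\tau\to x\in\mathrm{SOL}(C,p^0)$. By (4.1), all guards are nonnegative at $x$, and $\sum_\kappa x_\kappa+x_v\le\theta$.

The guard $\ell^1$ bounds the sum of the atoms by $12$. Complementarity then shows that each nonzero atom is within $\delta+12g+2\theta<\eta$ of $1$. The guard $\ell^2$ gives a $\gamma$ with $u_\gamma>0$, and $\ell^3_\gamma$ gives $o_\gamma=0$. Thus $x$ has some type $(\gamma,U)$.

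Let $\kappa^*$ be the index of $\ell^4_{\gamma,U}$. By (4.2), $y_\kappa\ge0.04-\theta>0$ for $\kappa\ne\kappa^*$. Hence $x^\tau_\kappa=0$ for these $\kappa$ and small $\tau$. Also $h_{\gamma,U}\ge-0.08$, so $U$ is tested.

If $\sigma_\gamma(U)=+1$, then $x_{z_\gamma}>0$, so $y^\tau_{z_\gamma}=0\le y^\tau_{\bar z_\gamma}$ for small $\tau$. If $\sigma_\gamma(U)=-1$, the same holds with $z_\gamma$ and $\bar z_\gamma$ exchanged. In both cases, subtracting the two rows gives

$$\tau\,\sigma_\gamma(U)\,\Phi_\gamma(x^\tau)+x^\tau_{\kappa^*}\le0 .$$

It follows that $x_{\kappa^*}=0$ and $\sigma_\gamma(U)\Phi_\gamma(x)\le0$. Now all $x_\kappa$ vanish, so (4.1) gives $x_{V_\gamma}=P(U,q)$. This contradicts the choice of $\Phi_\gamma$. □

## 5 Solvability for All Constant Vectors

Proposition 4.1 concerns constant vectors near $p$. We now border $C$ twice, so that all other constant vectors become harmless.

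Let $M$ be a symmetric matrix with index set $J$, such that $|M|\le4$ and all diagonal entries are at most $-\frac12$. For each $j\in J$, add two indices $j',j''$, called the *pendants* of $j$. Extend $M$ to a symmetric matrix $\widehat M$ by

$$\widehat M_{j'j'}=\widehat M_{j''j''}=-1,\qquad \widehat M_{j'j''}=2,\qquad \widehat M_{jj'}=\widehat M_{jj''}=\tfrac12,$$

with all other new entries equal to $100$. (Blocks with $-1$ on the diagonal and $2$ off it are familiar from Murty's examples of Q-matrices [12].)

**Lemma 5.1.**

(i) *Let $N$ be any matrix with $|N-\widehat M|\le10^{-3}$, and suppose that $\mathrm{SOL}(N,q)=\emptyset$. Then $\beta:=\max_i(-q_i)$ is positive, and $q_j<-\beta/600$ for all $j\in J$.*

(ii) *Suppose that $q$ vanishes on the pendants, and that $q_J=0$ or $q_J\in[-2,-1]^J$. Then every $x\in\mathrm{SOL}(\widehat M,q)$ vanishes on the pendants.*

*Proof.* (i) We have $\beta>0$, since otherwise $0$ is a solution. Suppose that $q_j\ge-\beta/600$ for some $j\in J$. We construct a solution with $x_j=0$.

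Denote the pendants of $j$ by $\pi,\bar\pi$, in an order chosen below. Let $W$ be the set of all indices other than $j,\pi,\bar\pi$, and put $\mu=\max(|q_\pi|,|q_{\bar\pi}|)$. Write the block of $N$ on $(\pi,\bar\pi)$ as

$$\begin{pmatrix}-a&b\\ b'&-a'\end{pmatrix}.$$

*Case 1: $\mu\ge\beta/20$.* Choose the order so that $q_\pi\ge q_{\bar\pi}$, and put $x_W=0$. If $q_\pi>0$ and $b'q_\pi+aq_{\bar\pi}\ge0$, take $x_\pi=q_\pi/a$ and $x_{\bar\pi}=0$. Otherwise take

$$x_\pi=-\frac{a'q_\pi+bq_{\bar\pi}}{bb'-aa'}\ge0,\qquad x_{\bar\pi}=-\frac{b'q_\pi+aq_{\bar\pi}}{bb'-aa'}\ge0,$$

which gives $y_\pi=y_{\bar\pi}=0$. Either choice satisfies the conditions at $\pi$ and $\bar\pi$, and $t:=x_\pi+x_{\bar\pi}\ge\mu/3\ge\beta/60$. Therefore

$$y_i\ge-\beta+99t\ge0\quad(i\in W),\qquad y_j\ge q_j+0.499t\ge0 .$$

*Case 2: $\mu<\beta/20$.* Then $q_i=-\beta$ for some $i\in W$. Choose the order so that $q_\pi\le q_{\bar\pi}$. Put $x_{\bar\pi}=0$ and

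$$x_\pi=t:=(q_\pi+N_{\pi W}x_W)/a,$$

so that $y_\pi=0$. The conditions on $W$ become a complementarity problem with matrix $N_{WW}+N_{W\pi}N_{\pi W}/a$. This matrix has positive entries, so there is a solution $x_W$.

Put $s=\|x_W\|_1$. The definition of $t$ and the inequality $y_i\ge0$ give

$$99s\le at+\mu,\qquad \beta\le N_{i\pi}t+101s .$$

If $t\le0$, these yield $\beta\le101\mu/99$, which is false. So $t>0$, and $\beta\le103t+0.052\beta$. Hence $t\ge\beta/110$ and $s\le0.07t$. Finally,

$$y_{\bar\pi}=y_{\bar\pi}-y_\pi\ge2.99t-0.002s>0,$$

$$y_j\ge q_j+0.499t-4.001s\ge q_j+0.21t\ge0 .$$

In both cases we have found a solution, a contradiction.

(ii) Suppose that $x_\pi>0$ for a pendant $\pi$ of $j$. With $\bar\pi$, $W$ and $s$ as above, the equation $y_\pi=0$ reads

$$x_\pi=\tfrac12x_j+2x_{\bar\pi}+100s .$$

So a positive pendant coordinate is at least twice every other pendant coordinate. Hence $x_\pi$ is the only positive one. Moreover, $x_j\le2x_\pi$ and $s\le x_\pi/100$.

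If $s=0$, then $x_j=2x_\pi$ and $y_j\le\frac12x_\pi-\frac12x_j<0$, which is impossible. If $x_i>0$ for some $i\in W$, then $0=y_i\ge q_i+91x_\pi$. This is impossible when $q_J=0$. When $q_J\in[-2,-1]^J$, it gives $x_\pi\le2/91$. Then $y_j\le-1+\frac12x_\pi+4s<0$, which is again impossible. □

Lemma 5.1 forces the coordinates $q_j$, $j\in J$, of a constant vector without solutions to be negative and of comparable size. A nearly singular block will now amplify two of them into a large multiple of a vector close to $p$.

Put $r=p+\frac34\varepsilon\mathbf 1$, so that $\|r\|\le31$. For symmetric $C'$ with $|C'-C|\le\frac18$, define

$$M(C')=\begin{pmatrix}-1&1&0\\ 1&\varepsilon^3-1&\varepsilon^2r^T\\ 0&\varepsilon^2r&C'+\varepsilon rr^T\end{pmatrix},\qquad Q(C')=\widehat{M(C')}.$$

The matrix $M(C')$ satisfies the hypotheses preceding Lemma 5.1. Write its vectors as $(x_1,x_2,x_*)$. When the pendant coordinates vanish, the equations $y_1=y_2=0$ are equivalent to the first two formulas below, and they imply the third:

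$$x_1=x_2+q_1,\qquad \varepsilon^3x_2=-(q_1+q_2)-\varepsilon^2r^Tx_*,\qquad y_*=C'x_*+q_*-\frac{q_1+q_2}{\varepsilon}\,r .\tag{5.1}$$

**Proposition 5.2.**

(i) *$Q(C)$ is an $R_0$-matrix.*

(ii) *If $\|p'-p\|\le\varepsilon/4$ and $\mathrm{SOL}(C',p')=\emptyset$, then $Q(C')$ is not a Q-matrix.*

(iii) *Suppose that $N^k\to Q(C)$ and no $N^k$ is a Q-matrix. Then, along a subsequence, there are $C^k\to C$ and $p^k$ with $\|p^k-p\|\le\delta$ and $\mathrm{SOL}(C^k,p^k)=\emptyset$. If $N^k=Q(C)$, then $C^k=C$.*

*Proof.* We treat (i) and (ii) together. For (i), take $C'=C$, $q=0$ and $s=0$. For (ii), take $s=1$, let $q$ vanish on the pendants, and put

$$q_1=q_2=-1,\qquad q_*=\frac2\varepsilon(p'-r).$$

The coordinates of this $q_*$ lie in $[-2,-1]$.

Let $x\in\mathrm{SOL}(Q(C'),q)$. Its pendant coordinates vanish by Lemma 5.1(ii). From $y_1\ge0$ we get $x_2\ge s+x_1$. By Lemma 2.2(i), the matrix $C'+\varepsilon rr^T$ is $4$-bounded, so

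$$\|x_*\|_1\le4(2s+31\varepsilon^2x_2)\le9x_2 .$$

If $x_2=0$, then $s=0$ and $x=0$. If $x_2>0$, then $y_2=0$, and so

$$x_1=s+(1-\varepsilon^3)x_2-\varepsilon^2r^Tx_*>0 .$$

Thus $y_1=0$ as well, and (5.1) applies. For (i), it gives $x_*\in\mathrm{SOL}(C,0)=\{0\}$ and then $x_2=0$, a contradiction. For (ii), it gives $x_*\in\mathrm{SOL}(C',2p'/\varepsilon)$, and this set is empty.

(iii) Choose $q^k$ with $\mathrm{SOL}(N^k,q^k)=\emptyset$, scaled so that its smallest coordinate is $-1$. By Lemma 5.1(i), its nonpendant coordinates lie in $[-1,-1/600]$ for large $k$. We may assume that they converge to $(q_1,q_2,q_*)$. Put $s=-(q_1+q_2)\ge1/300$.

Set the pendant coordinates of $x$ to zero, and eliminate $x_1,x_2$ from $y=N^kx+q^k$ using $y_1=y_2=0$. The result can be written as

$$y_*=C^kx_*+\frac s\varepsilon\,p^k .$$

By (5.1), $C^k\to C$, with equality if $N^k=Q(C)$. Also $p^k\to r+\varepsilon q_*/s$, and this limit is within $301\varepsilon<\delta$ of $p$.

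Suppose that $\hat x^k\in\mathrm{SOL}(C^k,p^k)$ for infinitely many $k$. By Lemma 2.2(i), we may assume that $\hat x^k\to\hat x$ with $\|\hat x\|_1\le124$. Take $x_*=(s/\varepsilon)\hat x^k$. The eliminated coordinates converge to

$$x_2=s\varepsilon^{-3}(1-\varepsilon r^T\hat x)>4,\qquad x_1=x_2+q_1>3 .$$

For large $k$, every pendant $\pi$ therefore has $y_\pi\ge-1+0.499(x_1+x_2)>0$. This produces a point of $\mathrm{SOL}(N^k,q^k)$, a contradiction. □

Write $Q_\Sigma=Q(C)$. Its order is linear in the number of variables and inequalities of $\Sigma$.

**Theorem 5.3.** *The matrix $Q_\Sigma$ is symmetric, and it is both an $R_0$-matrix and a Q-matrix. Moreover:*

(i) *if $\Sigma$ has no weak solution, then every matrix sufficiently close to $Q_\Sigma$ is a Q-matrix;*

(ii) *if $\Sigma$ has a strict solution within $10\rho$ of $\mathbf 1$, then $Q_\Sigma$ is a limit of symmetric matrices that are not Q-matrices.*

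*Proof.* The $R_0$-property is Proposition 5.2(i). If $Q_\Sigma$ were not a Q-matrix, Proposition 5.2(iii) with a constant sequence would contradict Proposition 4.1(ii). Assertion (i) follows from Propositions 5.2(iii) and 4.1(i). Assertion (ii) follows from Propositions 4.1(iii) and 5.2(ii), since $10\rho<\varepsilon/4$. □

**Corollary 5.4.** *It is ∀ℝ-hard to decide whether a matrix is an interior point of the set of Q-matrices. This holds for symmetric Q-matrices in the class $R_0$ whose entries are integers bounded by an absolute constant. The interior may be taken among all matrices or among symmetric matrices.*

*Proof.* Combine (F1), Lemma 3.2 and Theorem 5.3. The entries of $Q_\Sigma$ belong to a fixed finite set of rationals, and multiplication by a positive common denominator changes none of the properties. □

## 6 Continuity of the Stationary Solution Map

We apply Theorem 5.3 to the problem

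$$\min\ \tfrac12x^TQx\quad\text{s.t.}\quad x^TDx\le1,\ \ x\ge0,\tag{6.1}$$

whose data are $\bar\omega=(Q,0,D,1,-I,0)$. It satisfies Slater's condition. The next lemma chooses the ellipsoid so that only the origin can fail to persist.

**Lemma 6.1.** *Given a symmetric integer $R_0$-matrix $Q$, one can compute in polynomial time a rational positive definite $D$ with the following property. The stationary solutions of (6.1) are the origin and finitely many nondegenerate points on the boundary of the ellipsoid.*

*Proof.* Put $H=n!\,|Q|^n$, $R=n^2H$, $t=H+2$ and $d=(1,t,\dots,t^{n-1})^T$. Any set of fewer than $n$ columns of $(I\ \ Q)$ lies in a hyperplane with a nonzero integer normal $\nu$ satisfying $\|\nu\|\le H$. Cauchy's bound on polynomial roots gives $|\nu^Td|\ge1$. Hence

$$\text{no }d'\text{ with }\|d'-d\|_1<1/H\text{ is spanned by fewer than }n\text{ columns of }(I\ \ Q).\tag{6.2}$$

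Take $D=dd^T+\tau I$, where $\tau>0$ is a rational of polynomial length with

$$|Q|\,\tau<\min\Big\{\frac1{2RH\|d\|},\ (n|Q|)^{-n}\Big\}.$$

Let $x\ne0$ be stationary, with multipliers $\lambda,\mu$ and support $J$. Since $Q$ is an $R_0$-matrix, $\lambda>0$. So $x^TDx=1$, $\|x\|_1\le d^Tx\le1$, and $\lambda=-x^TQx\le|Q|$.

The vector $u=x/(\lambda d^Tx)$ lies in $\mathrm{SOL}(Q+\lambda\tau I,d)$. By Lemma 2.2, $\|u\|_1\le2R\|d\|$. Thus (6.2) applies to

$$d'=d+\lambda\tau u=\frac{\mu}{\lambda d^Tx}-Qu .$$

It shows that $\mu_i>0$ for $i\notin J$ and that $Q_{JJ}$ is nonsingular.

The eigenvalues of this nonsingular integer matrix have modulus at least $(n|Q|)^{-n}$. Hence $Q_{JJ}+\lambda\tau I$ is nonsingular. The matrix $K=Q_{JJ}+\lambda D_{JJ}$ differs from it by a matrix of rank one, and $Kx_J=0$. So $\ker K$ is spanned by $x_J$. Since $x_J^T(Dx)_J=1$, the matrix

$$\begin{pmatrix}K&(Dx)_J\\ (Dx)_J^T&0\end{pmatrix}$$

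is nonsingular. Therefore $x$ is nondegenerate.

For each $J$, the equation $\det K=0$ leaves finitely many values of $\lambda$, and each of them determines at most one $x$. □

**Theorem 6.2.** *It is ∀ℝ-hard to decide, for rational data $\bar\omega$, whether $S$ is continuous at $\bar\omega$. The same holds for lower semicontinuity. Both problems remain ∀ℝ-hard on instances of the form (6.1) such that:*

(i) *$S(\bar\omega)$ is finite, and all its points other than the origin are nondegenerate;*

(ii) *the map $(c,b)\mapsto S(Q,c,D,1,-I,b)$ is continuous at $(0,0)$.*

*Proof.* Given an instance of ETR-INV, form $\Sigma$ by Lemma 3.2. Let $Q$ be $Q_\Sigma$ with denominators cleared, and choose $D$ by Lemma 6.1. This takes polynomial time and gives (i). All nonzero stationary solutions persist, and $S$ is upper semicontinuous. It remains to examine the origin.

Let $\omega'=(Q',c',D',\alpha',A',b')$ be close to $\bar\omega$. Near the origin the ellipsoidal constraint is inactive. In the coordinates $\tilde x=-(A'x+b')$, stationarity there means that $\tilde x\in\mathrm{SOL}(\tilde Q,\tilde q)$, where

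$$\tilde Q=A'^{-T}Q'A'^{-1},\qquad \tilde q=\tilde Qb'-A'^{-T}c' .$$

As $\omega'\to\bar\omega$, we have $\tilde Q\to Q$ and $\tilde q\to0$. By Lemma 2.2, all points of $\mathrm{SOL}(\tilde Q,\tilde q)$ tend to zero. So the origin persists along any perturbations for which $\tilde Q$ is a Q-matrix.

If only $(c,b)$ varies, then $\tilde Q=Q$, and Theorem 5.3 gives (ii). If the ETR-INV instance is unsolvable, Theorem 5.3(i) shows that the origin persists under all perturbations. Then $S$ is continuous at $\bar\omega$.

If the instance is solvable, Theorem 5.3(ii) gives symmetric matrices $Q^k\to Q$ and vectors $c^k$ with $\mathrm{SOL}(Q^k,c^k)=\emptyset$. By homogeneity we may assume that $c^k\to0$. Every point of $S(Q^k,c^k,D,1,-I,0)$ then has $\lambda>0$, and so lies on the boundary of the ellipsoid. Hence the origin does not persist.

Thus $S$ is continuous at $\bar\omega$ exactly when the ETR-INV instance is unsolvable. By (F1), the theorem follows. □

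**Remark 6.3.** Deleting the ellipsoid from (6.1) gives the same hardness for linearly constrained quadratic programs with a unique stationary solution. In contrast, the stronger Lipschitz-like property is easy to decide at the origin of (6.1). By [3] it is equivalent to strong regularity, which for a symmetric complementarity problem at $x=y=0$ amounts to positive definiteness of $Q$ (see [2]).

The construction also shows that a point of continuity can have an extremely small margin of stability.

**Theorem 6.4.** *For every sufficiently large $L$ there is an instance of (6.1), of dimension $O(L)$ and encoding length polynomial in $L$, with the following properties:*

(i) *the entries of $Q$ are integers bounded by an absolute constant, and $S$ is continuous at $\bar\omega$;*

(ii) *there is a symmetric $Q'$ with $|Q'-Q|\le2^{-2^L}$, and there are arbitrarily small vectors $c$, such that $S(Q',c,D,1,-I,0)$ has no point in the interior of the ellipsoid.*

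*Proof.* For $\tau\ge0$, let $\Sigma_\tau$ be the system obtained by Lemma 3.1 from the short list

$$\rho<\xi_1,\qquad \xi_t^2<\xi_{t+1}\ \ (1\le t\le L),\qquad \xi_{L+1}<\tau .$$

The system $\Sigma_0$ has no weak solution, because the first inequalities force $\xi_{L+1}\ge\rho^{2^L}>0$. Let $Q$ be $Q_{\Sigma_0}$ multiplied by a common denominator, which is an absolute constant. Choose $D$ by Lemma 6.1. The proof of Theorem 6.2 gives (i).

For $\tau=2\rho^{2^L}$, the list has a solution with each $\xi_t$ slightly larger than $\rho^{2^{t-1}}$. By Lemma 3.1(ii) and Theorem 5.3(ii), $Q_{\Sigma_\tau}$ is a limit of symmetric matrices that are not Q-matrices.

The two systems differ only in the inequality $q_{L+1}-(1+\tau)q_0<0$. Choose $o=0$ for it in both systems. Their tested sets and signs then coincide. Their matrices $G$ differ in one symmetric pair of entries, by at most $g\tau$. Hence $|Q_{\Sigma_\tau}-Q_{\Sigma_0}|\le g\tau$.

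For large $L$ there is therefore a symmetric $Q'$ within $2^{-2^L}$ of $Q$ that is not a Q-matrix. Choose $c$ with $\mathrm{SOL}(Q',c)=\emptyset$. All positive multiples of $c$ have the property stated in (ii). □

## 7 Conclusions

Deciding continuity of the stationary solution map of ETRS under perturbation of all data is ∀ℝ-hard, even when continuity under linear perturbations is known (Theorem 6.2). The same lower bound holds for the interior of the set of Q-matrices (Corollary 5.4). The margin of stability at a point of continuity can be doubly exponentially small (Theorem 6.4). Any necessary and sufficient condition that completes the results of [14] must therefore be able to express the real unsolvability of arbitrary polynomial systems.

We have proved hardness only, and we do not claim membership in ∀ℝ. Our instances have $m=n$, so the results leave open the complexity for a fixed number of linear constraints.

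## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is ∃ℝ-complete, *J. ACM* 69 (2022), Article 4.

[2] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* 6 (1996) 1087–1105.

[4] K. Ghorbal and C. Kozaily, On covering smooth manifolds with overlapping simplicies: an inductive characterization of Q-matrices, arXiv:2203.12333.

[5] M.S. Gowda and J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, *Math. Oper. Res.* 19 (1994) 831–879.

[6] G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM J. Optim.* 23 (2013) 241–255.

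[7] L.M. Kelly and L.T. Watson, Q-matrices and spherical geometry, *Linear Algebra Appl.* 25 (1979) 175–189.

[8] G.M. Lee, N.N. Tam and N.D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, New York, 2005.

[9] G.M. Lee, N.N. Tam and N.D. Yen, Stability of linear-quadratic minimization over Euclidean balls, *SIAM J. Optim.* 22 (2012) 936–952.

[10] T. Miltzow and R.F. Schmiermann, On classifying continuous constraint satisfaction problems, *TheoretiCS* 3 (2024).

[11] N.E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. 1346, Springer, 1988, pp. 527–543.

[12] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, *Linear Algebra Appl.* 5 (1972) 65–108.

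[13] D.Q. Naiman and R.E. Stone, A homological characterization of Q-matrices, *Math. Oper. Res.* 23 (1998) 463–478.

[14] T.V. Nghi and N.N. Tam, Stability for parametric extended trust region subproblems, *Pac. J. Optim.* 15 (2019) 111–128.

[15] M. Schaefer and D. Štefankovič, Fixed points, Nash equilibria, and the existential theory of the reals, *Theory Comput. Syst.* 60 (2017) 172–193.

[16] Y. Wang and S. Hu, Properties on the KKT system of parametric quadratic minimization with a ball constraint, arXiv:2612.36863.

[17] The complexity of ReLU network surjectivity, preprint, arXiv:2612.24241.
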